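# A Short Proof of the Regret Bound for Adaptive Submodular Maximization in Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive submodular maximization models sequential choices with diminishing returns. Gabillon, Kveton, Wen, Eriksson, and Muthukrishnan showed that when the distribution of item states is unknown, their algorithm OASM has logarithmic regret against the greedy policy. We give a short proof of their theorem, with the same assumptions and constants. The idea is to account for each of the $K$ steps separately, by counting the episodes in which the learner has left the greedy path by that step. The proof needs no auxiliary lemmas and cites only Hoeffding's inequality. It also yields a sharper bound, whose logarithmic term can be smaller by a factor of order $K$.

## 1 Introduction

Many selection problems reveal information as items are chosen. When the objective is adaptive submodular and adaptive monotonic, choosing greedily is near optimal [6]. Gabillon *et al.* [4] asked how to learn the greedy policy from repeated play. They proposed *Optimistic Adaptive Submodular Maximization* (OASM) and proved an $O(\log n)$ bound on its regret in $n$ episodes.

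Their proof charges the whole loss of an episode to its first mistake. Three lemmas control the gains that follow this mistake, and a fourth counts mistakes for each item and step. Since mistakes at different steps have different prices, an extremal argument then finds the most expensive way of distributing them.

We instead fix a step $k$ and ask how often anything is lost *at that step*. This has three benefits. First, all losses at step $k$ are given one price, so no extremal argument is needed. Second, we never estimate the remaining gain of a policy, so the three lemmas give way to one telescoping identity. Finally, we obtain a tighter bound that does not use submodularity. The published bound follows from it by exchanging two sums.

## 2 Adaptive Submodularity

We use the notation of [4]. There are $L$ items, $I=\{1,\dots,L\}$, with a random *state* $\phi\in\{-1,1\}^L$. Choosing $A\subseteq I$ earns $f(A,\phi)$, where $f(\emptyset,\phi)=0$.

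An *observation* $\mathbf y\in\{-1,0,1\}^L$ records the states of the items in $\mathrm{dom}(\mathbf y)=\{i:\mathbf y[i]\ne0\}$. We write $\phi\sim\mathbf y$ if $\phi$ agrees with $\mathbf y$ on $\mathrm{dom}(\mathbf y)$, and $\mathbf y'\succeq\mathbf y$ if the observation $\mathbf y'$ does. Observing the items $A$ in state $\phi$ gives $\phi\langle A\rangle$. States and observations of probability zero are ignored. The *expected gain* of item $i$ is

$$g_i(\mathbf y)=\mathbb E\big[f(\mathrm{dom}(\mathbf y)\cup\{i\},\phi)-f(\mathrm{dom}(\mathbf y),\phi)\mid\phi\sim\mathbf y\big].\tag{1}$$

**Definition 1.** *We call $f$ adaptive submodular if $g_i(\mathbf y')\le g_i(\mathbf y)$ whenever $\mathbf y'\succeq\mathbf y$ and $i\notin\mathrm{dom}(\mathbf y')$.*

**Definition 2.** *We call $f$ adaptive monotonic if $g_i(\mathbf y)\ge0$ for all $i$ and $\mathbf y$.*

A *policy* $\pi$ maps an observation to an unobserved item. It starts from the empty observation and runs for $K\le L$ steps, and $\pi_k(\phi)$ denotes the set of its first $k$ choices in state $\phi$. The *greedy policy* $\pi^g$ chooses $i^*(\mathbf y)=\arg\max_{i\notin\mathrm{dom}(\mathbf y)}g_i(\mathbf y)$. The observations that it can reach are called *contexts*. As in [4], the maximizer is assumed to be unique in every context.

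## 3 Adaptive Submodularity in Bandit Setting

The model and the algorithm below are those of Gabillon *et al.* [4].

### 3.1 Model

The function $f$ is adaptive submodular and adaptive monotonic. The entries of $\phi$ are independent, and the probabilities $p_i=P(\phi[i]=1)$ are unknown. The expected gain factors as

$$g_i(\mathbf y)=p_i\,\bar g_i(\mathbf y),\tag{2}$$

where $\bar g_i(\mathbf y)\ge0$, the expected gain of item $i$ when its state is $1$, is known.

Let $\phi_1,\dots,\phi_n$ be independent copies of $\phi$. In episode $t$, the learner runs in state $\phi_t$ a policy $\pi^t$ computed from its earlier observations. Its regret is

$$R(n)=\sum_{t=1}^n\mathbb E\big[f(\pi^g_K(\phi_t),\phi_t)-f(\pi^t_K(\phi_t),\phi_t)\big].$$

### 3.2 Algorithm

OASM starts with one independent sample of each item, and obtains the sample $\mathbb 1\{\phi_t[i]=1\}$ whenever it chooses item $i$ in episode $t$. Let $T_i(t)$ be the number of samples of item $i$ after episode $t$, so that $1\le T_i(t-1)\le t$. Let $\hat p_{i,s}$ be the mean of the first $s$ samples. Given $\mathbf y$, the policy $\pi^t$ chooses an unobserved item with the largest *index*

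$$U_i^t(\mathbf y)=\big(\hat p_{i,T_i(t-1)}+c_{t-1,T_i(t-1)}\big)\,\bar g_i(\mathbf y),\qquad c_{t,s}=\sqrt{\frac{2\log t}{s}}.\tag{3}$$

Ties are broken by any fixed rule. The index is undefined at $t=1$, and we allow any policy in that episode.

### 3.3 Analysis

Let $\mathcal Y_k$ be the set of contexts in which $\pi^g$ makes its $k$-th choice. Let $\mathcal Y_{k,i}\subseteq\mathcal Y_k$ consist of those in which item $i$ is unobserved and differs from $i^*(\mathbf y)$. On this set, the gap $\Delta_i(\mathbf y)=g_{i^*(\mathbf y)}(\mathbf y)-g_i(\mathbf y)$ is positive. With empty maxima equal to zero, define

$$\gamma_k=\max_{\mathbf y\in\mathcal Y_k}\max_i g_i(\mathbf y),\qquad
\ell_{i,k}=\left\lceil8\max_{\mathbf y\in\mathcal Y_{k,i}}\frac{\bar g_i^2(\mathbf y)}{\Delta_i^2(\mathbf y)}\log n\right\rceil,\qquad
m_{i,k}=\max_{1\le j\le k}\ell_{i,j}.$$

In [4], the set $\mathcal Y_{k,i}$ also includes contexts where $i$ is already observed. Its gain there is zero, so $\ell_{i,k}$ is the same. The bound of [4] is stated in terms of

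$$G_k=(K-k+1)\gamma_k,\qquad\ell_i=\max_k\ell_{i,k},\qquad\alpha_{i,k}=\frac1{\ell_i}\Big[\ell_{i,k}-\max_{j<k}\ell_{i,j}\Big]^+,$$

where we set $\alpha_{i,k}=0$ if $\ell_i=0$.

**Theorem 1.** *For every $n\ge1$, the regret of* OASM *satisfies*

$$R(n)\le\sum_{k=1}^K\gamma_k\Big(6L+\sum_{i=1}^Lm_{i,k}\Big).\tag{4}$$

*In particular, it satisfies the bound of Gabillon et al. [4, Theorem 1]:*

$$R(n)\le\sum_{i=1}^L\ell_i\sum_{k=1}^KG_k\alpha_{i,k}+\frac23\pi^2L(L+1)\sum_{k=1}^KG_k.\tag{5}$$

*Proof.* Run both $\pi^t$ and $\pi^g$ in state $\phi_t$. Let $N_k$ be the number of episodes $t\le n$ in which they choose different items at some step $j\le k$. We obtain (4) in three steps and then deduce (5).

**First, we bound the regret by the counts $N_k$.** For a fixed policy $\pi$, put $h_k(\pi,\phi)=g_{\pi(\mathbf y)}(\mathbf y)$, where $\mathbf y=\phi\langle\pi_{k-1}(\phi)\rangle$. A policy sees only the items it chooses, so it arrives at a reachable observation $\mathbf y$ exactly when $\phi\sim\mathbf y$. By (1), the $k$-th increment of $f$ under $\pi$ therefore has the same mean as $h_k(\pi,\phi)$. The increments sum to $f(\pi_K(\phi),\phi)$, and $\pi^t$ is independent of $\phi_t$. Hence

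$$R(n)=\sum_{k=1}^K\mathbb E\sum_{t=1}^n\big[h_k(\pi^g,\phi_t)-h_k(\pi^t,\phi_t)\big]\le\sum_{k=1}^K\gamma_k\,\mathbb E[N_k].\tag{6}$$

Indeed, the bracket is zero if the two runs agree through step $k$. Otherwise it is at most $\gamma_k$, because $h_k(\pi^g,\phi_t)\le\gamma_k$ and $h_k(\pi^t,\phi_t)\ge0$.

**Second, we bound $N_k$.** Call episode $t$ *good* if $t\ge2$ and $|\hat p_{i,T_i(t-1)}-p_i|\le c_{t-1,T_i(t-1)}$ for all $i$. Let $B$ be the number of other episodes.

Take a good episode $t$ counted by $N_k$. Let $j\le k$ be the first step where the runs differ, let $i$ be the item that $\pi^t$ chooses there, and let $s=T_i(t-1)$. Both policies enter step $j$ with the same observation $\mathbf y\in\mathcal Y_{j,i}$. By (2) and (3),

$$g_{i^*(\mathbf y)}(\mathbf y)\le U^t_{i^*(\mathbf y)}(\mathbf y)\le U^t_i(\mathbf y)\le g_i(\mathbf y)+2c_{t-1,s}\,\bar g_i(\mathbf y).\tag{7}$$

So $\Delta_i^2(\mathbf y)\le8\bar g_i^2(\mathbf y)(\log n)/s$, which gives $1\le s\le\ell_{i,j}\le m_{i,k}$. No two episodes produce the same pair $(i,s)$, because choosing $i$ increases its counter. Therefore

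$$N_k\le B+\sum_{i=1}^Lm_{i,k}.\tag{8}$$

**Third, we bound $\mathbb E[B]$.** Extend the samples of each item by independent draws after episode $n$. Whether item $i$ is chosen in episode $t$ is determined by the past and by the other entries of $\phi_t$, which are jointly independent of $\phi_t[i]$. So each sample of item $i$, given its episode and the earlier samples, is Bernoulli with mean $p_i$, and the samples are i.i.d.

For such samples, Hoeffding's inequality [8] states that $P(|\hat p_{i,s}-p_i|>c)\le2e^{-2sc^2}$ for $c\ge0$. At $c=c_{t-1,s}$, the right side is $2(t-1)^{-4}$. A union bound over $i$ and $s\le t$ gives

$$\mathbb E[B]\le1+2L\sum_{t\ge2}\frac{t}{(t-1)^4}\le6L,\tag{9}$$

since the series equals $\zeta(3)+\zeta(4)<2.3$. Now (6), (8), and (9) prove (4).

**Finally, we deduce (5).** Every context in $\mathcal Y_{k+1}$ extends one in $\mathcal Y_k$, so adaptive submodularity gives $\gamma_{k+1}\le\gamma_k$. Thus $\sum_{k=j}^K\gamma_k\le G_j$. By definition, $\ell_i\alpha_{i,j}=m_{i,j}-m_{i,j-1}$ and $m_{i,0}=0$. Hence

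$$\sum_{k=1}^K\gamma_km_{i,k}=\sum_{j=1}^K\ell_i\alpha_{i,j}\sum_{k=j}^K\gamma_k\le\ell_i\sum_{j=1}^KG_j\alpha_{i,j}.$$

The remaining part of (4) is $6L\sum_k\gamma_k\le6LG_1$, which is at most the last term of (5). ∎

### 3.4 Discussion of Theoretical Results

The simplification comes mainly from the definition of $N_k$. Gabillon *et al.* count first mistakes made *at* step $k$. These counts compete for the same samples of an item, so their weighted sum has to be maximized jointly. We count first mistakes made *by* step $k$. Each such count is bounded on its own, and the weights $\alpha_{i,k}$ turn out to be the normalized increments of the running maximum $m_{i,k}$.

| Task | Proof in [4] | Present proof |
|---|---|---|
| Relate regret to mistakes | Indicators for each item, step, and episode, and Lemmas 1–3 on remaining gains | Termwise comparison (6) |
| Control estimation errors | Lemma 4, a triple sum for each item and step | One union bound (9) |
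| Obtain the weights $\alpha_{i,k}$ | Worst-case allocation of mistakes (their Equation 19) | Counting pairs (8) and exchanging sums |

The change in the second row is standard in semi-bandit analysis [3, 10]. Applied alone, it would leave the other two rows as they are. Those are the parts that $N_k$ simplifies.

The proof also separates the roles of the assumptions. Monotonicity lets us drop the learner's gain in (6). Independence supports (2) and (9). Submodularity is not needed for (4), and serves only to convert it to (5). The additive term improves from order $L^2\sum_kG_k$ to at most $6LG_1$.

## 4 Example

The logarithmic terms of the two bounds can differ by a factor of order $K$. Let $L\ge2$, let $p_i=1/2$ for all $i$, and let

$$f(A,\phi)=\sum_{i\in A}2^{-i}\,\mathbb 1\{\phi[i]=1\}.$$

The greedy policy chooses $1,\dots,K$ in order, so $\gamma_k=2^{-k-1}$. We have $\ell_{i,k}=\lceil32(2^{i-k}-1)^{-2}\log n\rceil$ for $i>k$, and $\ell_{i,k}=0$ otherwise.

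Since $m_{1,k}=0$ and $\sum_{d\ge2}(2^d-1)^{-2}<1$, it follows that $\sum_im_{i,k}\le32(k+1)\log n+L$. Then (4) gives

$$R(n)\le48\log n+\tfrac72L$$

for every $K\le L$. In (5), the term with $i=2$ and $k=1$ alone is $G_1\ell_{2,1}\ge8K\log n$.

## 5 Related Work

The closest work is that of Gabillon *et al.* [4], which contains the only earlier proof of (5) that we know of. From it we keep the comparison of the two policies in a common state, the use of their first disagreement, and the thresholds $\ell_{i,k}$. Writing the value of a policy as a sum of expected gains is standard [6], and is also done inside Lemmas 2 and 3 of [4]. Yue and Guestrin [13] analyzed non-adaptive submodular bandits one greedy step at a time.

Our statistical tools are also known. Inequality (7) is the UCB1 argument of Auer *et al.* [2], and the independence of the samples is Doob's optional skipping principle. Setting aside the rounds where a confidence interval fails, and charging other mistakes to item counters, follows Chen *et al.* [3] and Kveton *et al.* [10]. Our contribution is to organize these tools around (6) and (8).

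Several papers study neighboring problems. Gabillon *et al.* [5] extended their approach to generalized linear models. Lin *et al.* [11] proved logarithmic regret against an offline greedy algorithm. Tekin and van der Schaar [12] analyzed a different algorithm in a more general episodic model. Their bound grows with the number of states, which in our setting are whole observations. For independent items, Agarwal *et al.* [1] and subsequent papers [7, 9, 14] obtained $\tilde O(\sqrt n)$ regret against optimal or approximately optimal policies. These results concern other algorithms and benchmarks.

## 6 Conclusions

We proved the regret bound of Gabillon *et al.* in full from two inequalities. The expected regret at step $k$ is at most $\gamma_k\mathbb E[N_k]$, and $N_k$ is at most $B+\sum_im_{i,k}$.

Like the original, our bound takes the worst case over contexts, including unlikely ones, and relies on independent item states. Inequality (6), however, holds for any learner and any distribution of $\phi$ under which $f$ is adaptive monotonic. An extension to correlated states would therefore only need a new bound on $\mathbb E[N_k]$.

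## A Categorical State Variables

The proof also covers the extension in [4, Appendix B]. There, item $i$ takes state $v\in\{1,\dots,M\}$ with probability $p_{i,v}$, and

$$g_i(\mathbf y)=\sum_vp_{i,v}\,\bar g_{i,v}(\mathbf y),\qquad U_i^t(\mathbf y)=\sum_v\big(\hat p_{i,v,T_i(t-1)}+c_{t-1,T_i(t-1)}\big)\,\bar g_{i,v}(\mathbf y).$$

We take the known gains $\bar g_{i,v}$ to be non-negative, as the optimism of this index implicitly requires.

Put $\bar g_i=\sum_v\bar g_{i,v}$, and call an episode $t\ge2$ good if all $ML$ estimates are within their confidence radii. Then (6), (7), and (8) hold as written, and the union bound (9) gives $\mathbb E[B]\le6ML$. So (4) and (5) hold with their constant terms multiplied by $M$. The latter bound is Equation 44 of [4].
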